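# Optimal Deterministic Rates for Split Common Null Point Problems between Hilbert Spaces and Bochner Spaces

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study deterministic methods for the split common null point problem when the linear operator $T$ maps an infinite-dimensional Hilbert space into a Banach space $E$, and only applications of $T$ and $T^*$ are counted. We define constants $\kappa_n(E)$ by an inequality for adapted sequences. If $\|T\|\le1$ and the unit ball contains a solution, then $n$ applications of each operator give a residual of at most $\kappa_n(E)/n$. The space $L_2(0,1;E)$ has the same constants, and for this target no method can guarantee less than $\kappa_n(E)/(4n)$. The space $E$ is arbitrary. If $E$ has type 2, the rate $1/n$ is attainable on $L_2(0,1;E)$ exactly when $E$ has an equivalent 2-uniformly smooth norm. In general neither smoothness nor the UMD property is necessary. We also give a strongly convergent viscosity method with the rate $\kappa_n(E)/n$.

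**Keywords.** Split common null point problem; Viscosity approximation method; Oracle complexity; Martingale inequality; Uniformly smooth space

**MSC.** 47H05; 47J25; 46B09; 90C60

## 1. Introduction

Many inverse problems ask for a point that solves one problem while its image under a linear operator solves another. Let $H$ be a Hilbert space, $E$ a Banach space and $T:H\to E$ a bounded linear operator. Given maximal monotone operators $A:H\to2^H$ and $B:E\to2^{E^*}$, the *split common null point problem* is:

$$\text{find }x\in H\text{ such that }0\in Ax\text{ and }0\in B(Tx).\tag{1.1}$$

We write $C=A^{-1}(0)$, $Q=B^{-1}(0)$ and $\Omega=C\cap T^{-1}(Q)$. These sets are closed and convex.

For normal cones, (1.1) is the split feasibility problem of Censor and Elfving [1]. Byrne [2] solved it in Euclidean spaces by the iteration

$$x_{n+1}=P_C\big(x_n-\gamma T^*(I-P_Q)Tx_n\big).\tag{1.2}$$

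Byrne, Censor, Gibali and Reich [3] treated monotone operators in Hilbert spaces. Takahashi [4] and Takahashi and Yao [5] passed to Banach spaces by means of the duality mapping $J_E$ and the metric resolvent $Q^B_\mu$. Promluang and Kumam [6] added Moudafi's viscosity term [7] and stated the following result.

**Theorem 1.1** ([6, Theorem 3.2], abridged). *Let $E$ be uniformly convex and 2-uniformly smooth, and let $J_E$ have a Lipschitz constant below $\|T\|^{-2}$. Suppose that $\Omega\ne\emptyset$ and that $f$ is a contraction. Under the conditions on the parameters given in [6], the iteration*

$$\begin{cases}y_n=\sigma_nx_n+(1-\sigma_n)J^A_{\lambda_n}\big(x_n-\lambda_nT^*J_E(I-Q^B_\mu)Tx_n\big),\\ x_{n+1}=\alpha_nf(x_n)+\beta_nx_n+\gamma_ny_n\end{cases}$$

*converges strongly to the point $\bar x=P_\Omega f(\bar x)$.*

The schemes in [2–6] use $T$ only through products $Tx$ and $T^*y$, and the Banach space versions impose geometric conditions on $E$. We ask how many products are needed, and which property of $E$ determines that number.

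Define the *residual* by

$$r(x)=d(x,C)+d(Tx,Q).$$

In one *round*, a method chooses $x\in H$ and receives $Tx$, then chooses $y\in E^*$ and receives $T^*y$. Its choices and its output are arbitrary deterministic functions of $A$, $B$ and the earlier answers. Let $\operatorname{err}_n(H,E)$ be the infimum of the residuals that a method with $n$ rounds can guarantee over all $A,B,T$ such that $\|T\|\le1$ and $\Omega$ meets the closed unit ball.

Between infinite-dimensional Hilbert spaces the optimal order is $1/n$. The lower bound goes back to Nemirovsky [8]; see also [9]. Smoothing and primal-dual methods [10, 11] give $O(1/n)$ when $E$ is 2-uniformly smooth. For the related matrix games over a simplex, the number of products is known up to logarithmic factors [12, 13]. We know of no published result that determines the order for a general space.

Write $L_2(E)=L_2(0,1;E)$. We introduce constants $\kappa_n(E)$ and prove that, for infinite-dimensional $H$ and **every** nonzero Banach space $E$,

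$$\operatorname{err}_n(H,E)\le\frac{\kappa_n(E)}n,\qquad \frac{\kappa_n(E)}{4n}\le\operatorname{err}_n\big(H,L_2(E)\big)\le\frac{\kappa_n(E)}n.\tag{1.3}$$

For the target $L_2(E)$ this has the following consequences.

- Among spaces of type 2, the smoothness hypothesis of Theorem 1.1 is, up to renorming, necessary and sufficient for the rate $1/n$.
- In general the rate $1/n$ requires neither smoothness nor unconditionality of martingale differences (UMD). It holds for $E=L_1$.
- The power types of the moduli of convexity and smoothness do not determine the rate.
- Every rate $n^{-\alpha}$ with $1/2\le\alpha\le1$ is optimal for some $E$.

We also treat operators from a reflexive space into a Hilbert space, and we give a strongly convergent viscosity method for arbitrary $E$. Work done inside either space is not counted. Our methods use the sets $C$ and $Q$ themselves, and one step in them comes from the Hahn–Banach theorem.

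The upper bound uses Burkholder's method [14]. The closest earlier use of it is by Foster, Rakhlin and Sridharan [15], who bounded online regret by Rademacher averages in UMD spaces. Paying for prediction errors with the other player's movement is an idea taken from [16]. In the lower bound, the adaptive choice of orthonormal vectors is Nemirovsky's [8]. What we add is the invariant $\kappa_n$, its connection with the 2-summing norm, and the construction of a hard problem from an arbitrary adapted sequence.

## 2. Preliminaries

All spaces are real, $E\ne\{0\}$, and $H$ is infinite-dimensional. The Euclidean norm on $\mathbb R^n$ is $|\cdot|$. We write $\iota_D$ and $\sigma_D$ for the indicator and support functions of a set $D$, and $\psi^*$ for the Fenchel conjugate of $\psi$. A *sign* is a random variable uniformly distributed on $\{-1,1\}$.

Unless stated otherwise, probability spaces are finite. For a filtration $\mathcal F_0\subset\dots\subset\mathcal F_n$ we put $\mathbb E_k=\mathbb E[\,\cdot\mid\mathcal F_k]$. The algebra $\mathcal F_0$ need not be trivial. We write $\|z\|_2=(\mathbb E\|z\|^2)^{1/2}$. A sequence $z=(z_1,\dots,z_n)$ is *adapted* if each $z_k$ is $\mathcal F_k$-measurable. Its *innovations* and its *Bessel bound* are

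$$d_k=z_k-\mathbb E_{k-1}z_k,\qquad b(z)=\max_{|a|\le1}\Big\|\sum_ka_kz_k\Big\|_2 .$$

**Definition 2.1.** The constant $\kappa_n(E)$ is the least $\kappa$ such that $b(d)\le\kappa\,b(z)$ for every adapted $E$-valued sequence $z$ of length $n$.

We use three known results.

**Lemma 2.2** (Pisier, James; see [17, 18]).

(i) *If $E$ is $p$-uniformly smooth, $1<p\le2$, there is $c$ such that $\|\sum d_k\|_2\le c(\sum\|d_k\|_2^p)^{1/p}$ for all martingale difference sequences in $E$.*

(ii) *If this inequality holds with $p=2$ for dyadic martingales, then $E$ has an equivalent 2-uniformly smooth norm.*

(iii) *If $E$ is not superreflexive, there is $\theta>0$ such that, for every $n$, some dyadic martingale $g_0,\dots,g_n$ in the unit ball of $E^*$ satisfies $\|g_k-g_{k-1}\|>\theta$ everywhere for all $k$.*

**Lemma 2.3** (Davis [19] combined with Lépingle [20]). *There is an absolute constant $c_*$ such that every real adapted sequence satisfies $\mathbb E|\sum d_k|\le c_*\,\mathbb E(\sum z_k^2)^{1/2}$.*

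**Lemma 2.4** ([21]). *Let $s_k\ge0$ and $s_{k+1}\le(1-t_k)s_k+t_kc_k$, where $t_k\in[0,1]$, $\sum t_k=\infty$ and $\limsup c_k\le0$. Then $s_k\to0$.*

The next three lemmas contain what we need about adapted sequences.

**Lemma 2.5.** *The sequence $\kappa_n(E)$ is nondecreasing, $1\le\kappa_n(E)\le2\sqrt n$, and $\kappa_n(L_2(E))=\kappa_n(E)$.*

*Proof.* Appending zeros gives monotonicity. A nonzero martingale difference sequence shows that $\kappa_n\ge1$. The upper bound follows from $\|d_k\|_2\le2b(z)$.

Since $E$ embeds isometrically in $L_2(E)$, we have $\kappa_n(E)\le\kappa_n(L_2(E))$. For the converse, it suffices by continuity to consider sequences whose values are simple functions. These are all measurable for one finite algebra $\mathcal A$ on $(0,1)$. Regard such a sequence as $E$-valued and adapted to $\mathcal F_k\otimes\mathcal A$. This changes neither $b(z)$ nor $b(d)$. □

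For vectors $z_1,\dots,z_n\in E$, define

$$\pi(z_1,\dots,z_n)=\inf\Big\{\operatorname{tr}G:\ G\text{ positive semidefinite},\ \Big\|\sum a_kz_k\Big\|^2\le a^{\mathsf T}Ga\ \ \forall a\in\mathbb R^n\Big\}.$$

This is Pietsch's formula for the squared 2-summing norm of $a\mapsto\sum a_kz_k$. Taking a multiple of the identity gives $\pi\le n\sum\|z_k\|^2$. Taking a Gram matrix gives

$$\pi(Tu_1,\dots,Tu_n)\le\sum\|u_k\|^2\qquad(u_k\in H,\ \|T\|\le1).\tag{2.1}$$

**Lemma 2.6.** *Every adapted sequence in $E$ satisfies*

$$\mathbb E\Big\|\sum_{k=1}^nd_k\Big\|^2\le\kappa_n(E)^2\,\mathbb E\,\pi(z_1,\dots,z_n).$$

*Proof.* At each sample point choose an admissible positive definite $G$ with trace at most $\pi(z)+\varepsilon$. Give $\mathbb R^n$ the inner product with matrix $\bar G=\mathbb EG$. The map $Za=\sum a_kz_k$ is then a contraction into the space of random vectors with norm $\|\cdot\|_2$.

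Apply the Gram–Schmidt process to the standard basis, obtaining $v_1,\dots,v_n$. The sequence $z_k'=Zv_k$ is adapted and $b(z')\le1$. Moreover, $z_k$ equals $l_kz_k'$ plus a linear combination of $z_1',\dots,z_{k-1}'$, where $l_k^2\le\bar G_{kk}$. Hence $d_k=l_kd_k'$, and

$$\Big\|\sum d_k\Big\|_2^2\le\kappa_n(E)^2\sum l_k^2\le\kappa_n(E)^2\operatorname{tr}\bar G.$$

Let $\varepsilon\to0$. □

**Lemma 2.7.** *Let $z_1,\dots,z_N$ be adapted. Adjoin independent signs $\epsilon_1,\dots,\epsilon_N$, independent of the original space, and put*

$$\zeta_t=\epsilon_tz_t,\qquad\eta_t=-\mathbf 1_{\{\epsilon_t=-1\}}d_t,\qquad\xi_{t-1}=\zeta_t-\eta_t .$$

*Then $b(\zeta)\le b(z)$, and $\xi_0,\eta_1,\xi_1,\eta_2,\dots,\xi_{N-1},\eta_N$ is a martingale difference sequence.*

*Proof.* The first assertion follows by conditioning on the signs.

For the second, suppose that $\mathcal F_{t-1}$ and $\epsilon_1,\dots,\epsilon_{t-1}$ are known. Reveal further information in two stages. First reveal $\epsilon_t$, and also $\mathcal F_t$ if $\epsilon_t=1$. Then reveal $\mathcal F_t$ in any case. The vector

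$$\xi_{t-1}=\epsilon_t\mathbb E_{t-1}z_t+\mathbf 1_{\{\epsilon_t=1\}}d_t$$

is known after the first stage and has conditional mean zero before it. The same holds for $\eta_t$ and the second stage. □

## 3. Main Result

We first construct a replacement for the vector $(I-P_Q)Tx_n$ in (1.2).

**Proposition 3.1.** *Let $\phi$ on $H$ and $\psi$ on $E$ be proper, convex and lower semicontinuous. Fix $n$, put $\kappa=\kappa_n(E)$, and define*

$$\psi_t(v)=\inf_{h\in\operatorname{dom}\psi}\Big\{t\psi(h)+\frac{\|v-th\|^2}{2\kappa^2}\Big\}\qquad(0\le t\le n).$$

*There are maps $Y_t:E^t\to E^*$, depending only on $E$, $\psi$ and $n$, with the following property. If $\|T\|\le1$, $w_0\in H$ and*

$$y_t=Y_t(Tw_0,\dots,Tw_{t-1}),\qquad w_t=\operatorname{Prox}_\phi(w_{t-1}-T^*y_t),\tag{3.1}$$

*then $\psi^*(y_t)<\infty$ and, for $1\le t\le n$ and $x\in\operatorname{dom}\phi$,*

$$\begin{aligned}\sum_{s=1}^t\phi(w_s)&+\psi_t\Big(\sum_{s=1}^tTw_s\Big)+\frac12\|w_t-x\|^2\\&\le t\phi(x)+\sum_{s=1}^t\big(\langle y_s,Tx\rangle-\psi^*(y_s)\big)+\frac12\|w_0-x\|^2 .\end{aligned}\tag{3.2}$$

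*Proof.* Since $\psi$ has a continuous affine minorant, each $\psi_t$ is bounded below on bounded sets. By convexity,

$$\psi_t(v+h)\le\psi_{t-1}(v)+\psi(h).\tag{3.3}$$

For $v,z_1,\dots,z_t\in E$, define

$$\Phi_t(v;z_1,\dots,z_t)=\sup\mathbb E\Big[\psi_t\Big(v+\sum_{s=t+1}^nd_s\Big)-\frac12\pi(z_1,\dots,z_n)\Big].$$

The supremum is over all filtrations $\mathcal F_t\subset\dots\subset\mathcal F_n$ and all adapted continuations $z_{t+1},\dots,z_n$. Lemma 2.6 gives $\Phi_0(0)\le0$. The zero continuation gives

$$\Phi_t(v;z_1,\dots,z_t)\ge\psi_t(v)-\tfrac12\pi(z_1,\dots,z_t,0,\dots,0).\tag{3.4}$$

Fix $v,u\in E$ and $z_{<t}=(z_1,\dots,z_{t-1})$, and suppose that $\Phi_{t-1}(v;z_{<t})<\infty$. Let $Z$ be a random vector with finitely many values. Attach an arbitrary continuation to each value of $Z$. This produces a continuation from time $t-1$, with $\mathcal F_{t-1}$ trivial and $d_t=Z-\mathbb EZ$. Applying (3.3) with $h=u+\mathbb EZ$ and taking suprema, we obtain

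$$\mathbb E\,\Phi_t(v+u+Z;z_{<t},Z)\le\Phi_{t-1}(v;z_{<t})+\psi(u+\mathbb EZ).\tag{3.5}$$

For $m\in E$ put

$$\chi(m)=\sup\big\{\mathbb E\,\Phi_t(v+u+Z;z_{<t},Z)-\psi(h):\ h\in\operatorname{dom}\psi,\ u+\mathbb EZ-h=m\big\}.$$

Mixing the laws of $Z$ and using the convexity of $\psi$ shows that $\chi$ is concave. It is bounded below on bounded sets, by (3.4) with $h$ fixed and $Z$ constant. By (3.5), $\chi(0)\le\Phi_{t-1}(v;z_{<t})$. Since $\chi(m)+\chi(-m)\le2\chi(0)$, the function $\chi$ is finite and locally bounded. It is therefore continuous and has a supergradient $y\in E^*$ at $0$.

In the supergradient inequality take $Z$ constant and optimize over $h$. This gives $\psi^*(y)<\infty$ and

$$\Phi_t(v+u+z;z_{<t},z)\le\Phi_{t-1}(v;z_{<t})+\langle y,u+z\rangle-\psi^*(y)\qquad\forall z\in E.\tag{3.6}$$

Let $y_t$ be such a functional for

$$v=\sum_{s=1}^{t-1}Tw_s,\qquad u=Tw_{t-1},\qquad z_s=Tw_s-Tw_{s-1}.$$

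It depends only on $Tw_0,\dots,Tw_{t-1}$, and (3.6) supplies the finiteness needed at the next step. Summing (3.6) and using (3.4) and (2.1), we get

$$\psi_t\Big(\sum_{s=1}^tTw_s\Big)\le\sum_{s=1}^t\Big(\langle y_s,Tw_s\rangle-\psi^*(y_s)+\frac12\|w_s-w_{s-1}\|^2\Big).$$

On the other hand, $w_{s-1}-w_s-T^*y_s\in\partial\phi(w_s)$, so

$$\phi(w_s)+\langle y_s,Tw_s-Tx\rangle\le\phi(x)+\tfrac12\big(\|w_{s-1}-x\|^2-\|w_s-x\|^2-\|w_s-w_{s-1}\|^2\big).$$

Adding these inequalities proves (3.2). □

We note for later use that, if $\psi$ is $L$-Lipschitz, then

$$\psi_n(nv)\ge n\psi(v)+\inf_{s\ge0}\Big\{\frac{s^2}{2\kappa^2}-Ls\Big\}=n\psi(v)-\frac{\kappa^2L^2}2.\tag{3.7}$$

**Theorem 3.2.** *Let $H$ be an infinite-dimensional Hilbert space and $E$ a nonzero Banach space. For every $n\ge1$,*

$$\operatorname{err}_n(H,E)\le\frac{\kappa_n(E)}n\qquad\text{and}\qquad\frac{\kappa_n(E)}{4n}\le\operatorname{err}_n\big(H,L_2(E)\big)\le\frac{\kappa_n(E)}n .$$

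*The lower bound already holds when $A$ and $B$ are normal cone operators of bounded closed convex sets.*

*Proof.* The first step gives the upper bounds, and the other four give the lower bound.

**Step 1.** *A method with residual at most $\kappa_n(E)/n$.*

Apply Proposition 3.1 with $\phi=\iota_C$ and $\psi=\iota_Q$. For $x\in\Omega$ we have $\langle y_s,Tx\rangle\le\psi^*(y_s)$, so (3.2) gives

$$\frac{t^2}{\kappa^2}\,d\Big(\frac1t\sum_{s=1}^tTw_s,\,Q\Big)^2+\|w_t-x\|^2\le\|w_0-x\|^2\qquad(1\le t\le n).$$

The point $W_nw_0=\frac1n\sum_{t=1}^nw_t$ belongs to $C$ and is computed in $n$ rounds. It satisfies

$$\|W_nw_0-x\|\le\|w_0-x\|\quad(x\in\Omega),\qquad r(W_nw_0)\le\frac{\kappa_n(E)}n\,d(w_0,\Omega).\tag{3.8}$$

Taking $w_0=0$ and using Lemma 2.5 proves both upper bounds.

**Step 2.** *An adapted sequence whose innovations contribute equally.*

Fix $0<K<\kappa_n(E)$. By Definition 2.1 and duality, we can find a sequence $z^0$ of length $n$ adapted to a filtration $(\mathcal F^0_k)$, a unit vector $a\in\mathbb R^n$, and an $E^*$-valued random vector $g$, such that

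$$b(z^0)<1,\qquad\|g\|_2\le1,\qquad\sum_ka_k\,\mathbb E\langle g,d_k^0\rangle=K.$$

Put $N=n+1$. Let $J$ be independent of these data and uniform on $\{-n,\dots,n-1\}$. Define

$$z_t=\sqrt{2n}\;a_{t+J}\,z^0_{t+J}\qquad(1\le t\le N),$$

where terms with index outside $\{1,\dots,n\}$ are zero. Let $J$ be known at time $0$. On $\{J=j\}$, let $\mathcal F_t$ agree with $\mathcal F^0_k$, where $k$ is the point of $[0,n]$ nearest to $t+j$. Then $z$ is adapted and $d_t=\sqrt{2n}\,a_{t+J}d^0_{t+J}$.

For each $t$, the index $t+J$ takes each of the values $1,\dots,n$ with probability $1/(2n)$. Hence

$$\mathbb E\langle g,d_t\rangle=\frac K{\sqrt{2n}},\qquad\Big\|\sum_t\lambda_tz_t\Big\|_2^2\le b(z^0)^2\sum_{j,t}\lambda_t^2a_{t+j}^2=b(z^0)^2|\lambda|^2 .$$

Apply Lemma 2.7 to $z$, and put $\delta=K/(2\sqrt{2n})$. Since the signs are independent of $(g,z,d)$, we obtain

$$b(\zeta)<1,\qquad\mathbb E\langle g,\xi_{t-1}\rangle=\delta,\qquad\mathbb E\langle g,\eta_t\rangle=-\delta\qquad(1\le t\le N).\tag{3.9}$$

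Set $\xi_N=0$ and group $\eta_t$ with $\xi_t$. This gives a filtration $\mathcal G_0\subset\dots\subset\mathcal G_N$ for which $\xi_0$ is $\mathcal G_0$-measurable and, for $t\ge1$, both $\xi_t$ and $\eta_t$ are $\mathcal G_t$-measurable with conditional mean zero given $\mathcal G_{t-1}$. We take $\mathcal G_N$ to be the full algebra and put $\hat g=\mathbb E[g\mid\mathcal G_n]$.

**Step 3.** *A tree of copies in $L_2(E)$.*

Realize this filtration by independent variables $u_0,\dots,u_N$, uniform on $(0,1)$. The variable $u_0$ selects an atom of $\mathcal G_0$. Then $u_t$ selects an atom of $\mathcal G_t$ inside the preceding atom, with the correct conditional probabilities. A $\mathcal G_t$-measurable vector $h$ thus becomes a function of $u_0,\dots,u_t$. For $t\ge1$, the functions $\xi_t$ and $\eta_t$ have integral zero in $u_t$.

On $(0,1)$ choose independent uniform variables $U_\sigma$, indexed by the sequences $\sigma$ of positive integers of length $0,\dots,N$. For $\omega\in\mathbb N^N$, let $\omega|t$ be its initial segment of length $t$, and put

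$$h^\omega=h(U_{\omega|0},\dots,U_{\omega|t}).$$

For fixed $\omega$ this operation preserves joint distributions. In particular, $\zeta_t^\omega=\xi_{t-1}^\omega+\eta_t^\omega$ and $b(\zeta^\omega)=b(\zeta)$. Also, $g^\omega$ and $\hat g^\omega$ define functionals of norm at most one on $L_2(E)$. We need two more properties.

(a) *Fix $t\ge1$ and $\omega|(t-1)$. As $\omega_t\to\infty$, both $\xi_t^\omega$ and $\eta_t^\omega$ tend weakly to zero.* Indeed, their values lie in a fixed finite-dimensional space, and each scalar coordinate forms a bounded orthogonal sequence in $L_2(0,1)$.

(b) *If the longest common initial segment of $\omega$ and $\omega'$ has length $s$, then*

$$\langle g^\omega,\xi_t^{\omega'}\rangle=\delta\,\mathbf 1_{\{t\le s\}}\quad(0\le t\le n),\qquad\langle g^\omega,\eta_t^{\omega'}\rangle=-\delta\,\mathbf 1_{\{t\le s\}}\quad(1\le t\le N).$$

For $t\le s$ this is (3.9). For $t>s$, integrate first in $U_{\omega'|t}$, on which $g^\omega$ does not depend. The same formulas hold for $\hat g^\omega$, except that $\langle\hat g^\omega,\eta_N^{\omega'}\rangle$ is always zero.

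Put $v^\omega=N^{-1/2}\sum_{t=1}^N\zeta_t^\omega$. In the pairing of $\hat g^\omega$ with $v^{\omega'}$, the positive terms outnumber the negative ones by exactly one. Thus, for all $\omega$ and $\omega'$,

$$\langle\hat g^\omega,v^{\omega'}\rangle=\frac\delta{\sqrt N},\qquad\langle\hat g^\omega,\zeta_t^\omega\rangle=0\quad(1\le t\le n).\tag{3.10}$$

Fix $0<\rho<1-b(\zeta)$. Let $C$ be the closed unit ball of $H$, and let

$$Q=\big\{v\in L_2(E):\ d\big(v,\operatorname{conv}\{v^\omega:\omega\in\mathbb N^N\}\big)\le\rho\big\}.$$

Let $A$ and $B$ be the normal cone operators of $C$ and $Q$. They do not depend on the method.

**Step 4.** *Construction of $T$ against a given method.*

Denote the queries by $x_1,y_1,\dots,x_n,y_n$ and the output by $x_N$. Put $y_N=0$. Put $\tilde\xi_0=\xi_0^\omega$, which does not depend on $\omega$. For $t=1,\dots,N$ proceed as follows, omitting the replies when $t=N$.

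1. On receiving $x_t$, choose a unit vector $e_t$ orthogonal to $e_1,\dots,e_{t-1}$ and to $x_1,\dots,x_t$. Reply $\sum_{s<t}\langle x_t,e_s\rangle\tilde\zeta_s$.
2. On receiving $y_t$, choose $\omega_t$ and vectors $\tilde\xi_t,\tilde\eta_t\in\bigcap_{j\le t}\ker y_j$ within distance $\rho/(2\sqrt N)$ of $\xi_t^\omega,\eta_t^\omega$, respectively. Put $\tilde\zeta_t=\tilde\xi_{t-1}+\tilde\eta_t$. Reply $\sum_{s\le t}\langle y_t,\tilde\zeta_s\rangle e_s$.

The second choice is possible by (a), because the quotient by the common kernel is finite-dimensional. Now define

$$Tx=\sum_{t=1}^N\langle x,e_t\rangle\tilde\zeta_t,\qquad T^\omega x=\sum_{t=1}^N\langle x,e_t\rangle\zeta_t^\omega .$$

We have $e_s\perp x_t$ for $s\ge t$, and $\langle y_t,\tilde\zeta_s\rangle=0$ for $s>t$. The replies are therefore exactly $Tx_t$ and $T^*y_t$, so the method outputs $x_N$ when run on $T$.

Moreover $\|T-T^\omega\|\le\rho$, and hence $\|T\|\le1$. The unit vector $x^*=N^{-1/2}\sum e_t$ satisfies $T^\omega x^*=v^\omega$. Thus $Tx^*\in Q$ and $x^*\in\Omega$.

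**Step 5.** *The residual of the output.*

The point $x'=P_Cx_N$ is a multiple of $x_N$, so $x'\perp e_N$. By (3.10), $\langle\hat g^\omega,T^\omega x'\rangle=0$, while $\hat g^\omega\ge\delta/\sqrt N-\rho$ on $Q$. Consequently

$$r(x_N)\ge d(Tx',Q)\ge\frac\delta{\sqrt N}-2\rho=\frac K{2\sqrt{2n(n+1)}}-2\rho\ge\frac K{4n}-2\rho .$$

Let $\rho\to0$ and then $K\to\kappa_n(E)$. □

The lower bound cannot hold for every $E$ itself. If $\dim E\le n$, then $n$ applications of $T^*$ determine $T$.

We next exchange the roles of the two spaces. For operators $T:X\to H$, define $\operatorname{err}_n(X,H)$ as before, with $T^*$ applied first in each round.

**Theorem 3.3.** *If $X$ is a nonzero reflexive Banach space and $H$ is infinite-dimensional, then*

$$\operatorname{err}_n(X,H)\le\frac{\kappa_n(X^*)}n\qquad\text{and}\qquad\frac{\kappa_n(X^*)}{4n}\le\operatorname{err}_n\big(L_2(X),H\big)\le\frac{\kappa_n(X^*)}n.$$

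*Proof.* Let $C_1$ be the intersection of $C$ with the closed unit ball of $X$, and let $D$ be the closed unit ball of $H$. Apply Proposition 3.1 to $E=X^*$ and the operator $-T^*$, with

$$w_0=0,\qquad\phi=\kappa^{-1}\sigma_Q+\iota_D,\qquad\psi=\kappa^{-1}\sigma_{C_1}.$$

Since $\psi^*=\iota_{C_1/\kappa}$, the point $\hat x=\frac\kappa n\sum y_t$ belongs to $C_1$. Put $w=\sum_{t=1}^n w_t$. By (3.7), the left side of (3.2) for $t=n$ is at least

$$\kappa^{-1}\big(\sigma_Q(w)+\sigma_{C_1}(-T^*w)\big)-\tfrac12.$$

This is at least $-\frac12$, because $C_1$ contains a solution. Hence $\langle T\hat x,h\rangle-\sigma_Q(h)\le\kappa/n$ for every $h\in D$, which means that $d(T\hat x,Q)\le\kappa/n$. Together with Lemma 2.5 and $L_2(X)^*=L_2(X^*)$, this proves the upper bounds.

For the lower bound, carry out Steps 2 and 3 with $E=X^*$. This time take

$$C=\overline{\operatorname{conv}}\{g^\omega:\omega\in\mathbb N^N\}\subset L_2(X),\qquad Q=\rho D.$$

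Run Step 4 with $x_N=0$ and with the output $x\in L_2(X)$ in the role of $y_N$. It produces an operator $H\to L_2(X^*)$, which we take as $T^*$. By (b), $g^\omega$ annihilates all $\zeta_t^\omega$. Hence $\|Tg^\omega\|\le\rho$, and $g^\omega$ is a solution of norm at most one.

The functional $\hat v=v^\omega-N^{-1/2}\eta_N^\omega$ is a conditional expectation of $v^\omega$, so $\|\hat v\|\le1$. By (b), it equals $\delta/\sqrt N$ on $C$. Since $\langle\tilde\eta_N,x\rangle=0$ and $\|v^\omega-T^*x^*\|\le\rho$, we have $\langle\hat v,x\rangle\le\|Tx\|+2\rho\|x\|$. Using $\|x\|\le1+r(x)$, we conclude that

$$\frac K{4n}\le\frac\delta{\sqrt N}\le d(x,C)+\|Tx\|+2\rho\|x\|\le(1+2\rho)\,r(x)+3\rho .$$

Let $\rho\to0$ and then $K\to\kappa_n(X^*)$. □

We return to $T:H\to E$. The rate of Theorem 3.2 is compatible with strong convergence to the limit in Theorem 1.1.

**Theorem 3.4.** *Let $E$ be any nonzero Banach space, $\|T\|\le1$ and $\Omega\ne\emptyset$. Let $f:H\to H$ be a contraction with constant $\theta<1$. Let $\alpha_k\in(0,1)$ satisfy $\alpha_k\to0$ and $\sum\alpha_k=\infty$. With $W_n$ as in (3.8) and $x_1\in H$, define*

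$$\begin{cases}u_k=W_{2^k}x_k,\\ x_{k+1}=\alpha_kf(x_k)+(1-\alpha_k)u_k.\end{cases}\tag{3.11}$$

*Then $x_k$ and $u_k$ converge strongly to $\bar x=P_\Omega f(\bar x)$. If $N_k$ is the total number of rounds used to obtain $u_k$, then*

$$r(u_k)\le\frac{2\kappa_{N_k}(E)}{N_k}\,\|x_k-\bar x\|.$$

*Proof.* The estimate follows from (3.8), Lemma 2.5 and $2^k\le N_k<2^{k+1}$. Also by (3.8),

$$\|x_{k+1}-\bar x\|\le\big(1-(1-\theta)\alpha_k\big)\|x_k-\bar x\|+\alpha_k\|f(\bar x)-\bar x\|,$$

so both sequences are bounded. Since $\kappa_n(E)\le2\sqrt n$, it follows that $r(u_k)\to0$. Moreover $x_{k+1}-u_k\to0$.

The function $r$ is convex and continuous, so every weak cluster point of $(x_k)$ lies in $\Omega$. Therefore

$$\limsup_{k\to\infty}\langle f(\bar x)-\bar x,x_{k+1}-\bar x\rangle\le0.$$

The inequality $\|u+v\|^2\le\|u\|^2+2\langle v,u+v\rangle$ gives

$$\|x_{k+1}-\bar x\|^2\le\big(1-(1-\theta)\alpha_k\big)\|x_k-\bar x\|^2+2\alpha_k\langle f(\bar x)-\bar x,x_{k+1}-\bar x\rangle .$$

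Lemma 2.4 yields $x_k\to\bar x$, and then $u_k\to\bar x$ by (3.8). □

We now estimate $\kappa_n$ for several classes of spaces.

**Corollary 3.5.** *Write $\mathcal R_n(E)=\operatorname{err}_n(H,L_2(E))$.*

(i) *If $E$ is 2-uniformly smooth, or is a UMD space, or is a space $L_1(\mu)$, then $\mathcal R_n(E)\asymp1/n$.*

(ii) *Let $E$ have type 2. Then $\mathcal R_n(E)=O(1/n)$ if and only if $E$ has an equivalent 2-uniformly smooth norm. If $E$ is not superreflexive, then $\mathcal R_n(E)\asymp n^{-1/2}$.*

(iii) *For $1\le p<2$ there is a Banach lattice $G_p$ with $\mathcal R_n(G_p)\asymp n^{1/p-3/2}$. If $p>1$, then $G_p$ is 2-uniformly convex and $p$-uniformly smooth, like $L_p$, although $\mathcal R_n(L_p)\asymp1/n$.*

(iv) *$\mathcal R_n(c_0)\asymp n^{-1/2}$.*

*Proof.* By Theorem 3.2 it suffices to estimate $\kappa_n$. An isomorphism changes $\kappa_n$ by at most its distortion.

(i) Let $b(z)\le1$ and $|a|\le1$. If $E$ is $p$-uniformly smooth, Lemma 2.2(i) and $\|d_k\|_2\le2$ give

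$$\kappa_n(E)\le2c\,n^{1/p-1/2}.\tag{3.12}$$

For $p=2$ this is bounded.

Suppose that $E$ is UMD, so that changing the signs of martingale differences multiplies the $L_2$-norm of their sum by at most a constant $\beta$. The same bound then holds for multipliers $0$ and $1$. By Lemma 2.7,

$$\Big\|\sum a_k\eta_k\Big\|_2\le\beta\Big\|\sum a_k\zeta_k\Big\|_2\le\beta.$$

Averaging $\eta_k$ over the signs gives $-d_k/2$. Hence $\kappa_n(E)\le2\beta$.

Now let $E=L_1(\mu)$, and put $S=\|(\sum a_k^2z_k^2)^{1/2}\|_E$. Khintchine's inequality gives $\|S\|_2\le\sqrt2$. Write the Doob decomposition

$$\Big\|\sum_{j\le k}a_jd_j\Big\|_E=M_k+V_k,$$

where $M$ is a martingale, $V$ is predictable and nondecreasing, and $M_0=V_0=0$. Then $\|M_n\|_2^2\le\sum a_k^2\|d_k\|_2^2\le4$. Apply Lemma 2.3 on each atom of $\mathcal F_j$ and integrate with respect to $\mu$. This gives

$$\mathbb E_j(V_n-V_j)\le\mathbb E_j\Big\|\sum_{k>j}a_kd_k\Big\|_E\le c_*\mathbb E_jS.$$

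As in the Garsia–Neveu lemma, it follows that

$$\mathbb EV_n^2\le2\sum_k\mathbb E\big[(V_k-V_{k-1})(V_n-V_{k-1})\big]\le2c_*\mathbb E[V_nS].$$

Thus $\kappa_n(L_1(\mu))\le2+2\sqrt2\,c_*$.

(ii) Let $\tau$ be the type 2 constant of $E$. We claim that every dyadic martingale $\sum_{k=1}^n\epsilon_kv_k$, with $v_k=v_k(\epsilon_1,\dots,\epsilon_{k-1})$, satisfies

$$\Big\|\sum\epsilon_kv_k\Big\|_2\le3\tau\,\kappa_n(E)\Big(\sum\|v_k\|_2^2\Big)^{1/2}.\tag{3.13}$$

Take further independent signs $\epsilon_k'$. Put $a_k=\|v_k\|_2$ and $z_k=\epsilon_k'v_k/(\tau a_k)$, with $z_k=0$ if $a_k=0$. Type 2 gives $b(z)\le1$.

Let $\mathcal F_{k-1}$ be generated by the $\epsilon_j,\epsilon_j'$ with $j<k$ and by the event $D_k=\{\epsilon_k=1,\ \epsilon_k'=-1\}$. Let $\mathcal F_n$ be the full algebra. Then $z$ is adapted, and $\mathbb E_{k-1}\epsilon_k'$ equals $-1$ on $D_k$ and $1/3$ elsewhere. Hence

$$\mathbb E[a_kd_k\mid\epsilon_1,\dots,\epsilon_n]=\frac{\epsilon_kv_k}{3\tau},$$

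and Jensen's inequality proves (3.13). The stated equivalence follows from (3.12), (3.13) and Lemma 2.2(ii).

If $E$ is not superreflexive, take $(g_k)$ from Lemma 2.2(iii). Choose predictable unit vectors $v_k$ with $\langle g_k-g_{k-1},\epsilon_kv_k\rangle\ge\theta$. Pairing with $g_n$ gives $\|\sum\epsilon_kv_k\|_2\ge\theta n$. By (3.13), $\kappa_n(E)\ge\theta\sqrt n/(3\tau)$, and Lemma 2.5 gives the matching upper bound.

(iii) We use iterated sums, as Qiu [22] did for UMD constants. Put

$$G^{(0)}=\{0\},\qquad G^{(k+1)}=(\mathbb R\oplus_2G^{(k)})\oplus_p(\mathbb R\oplus_2G^{(k)}),\qquad G_p=\Big(\bigoplus_kG^{(k)}\Big)_{\ell_2}.$$

The coordinate vectors $h_\sigma$ of $G^{(n)}$ are indexed by the nonempty sequences of $\pm1$ of length at most $n$. For independent signs $\epsilon_k$ with their natural filtration, put

$$z_k=h_{(\epsilon_1,\dots,\epsilon_k)},\qquad z_k'=h_{(\epsilon_1,\dots,\epsilon_{k-1},-\epsilon_k)}.$$

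Induction on $n$ shows that $\|\sum a_kz_k\|=|a|$ and $\|\sum z_k'\|=n^{1/p}$ at every sample point. We have $d_k=(z_k-z_k')/2$, and the $2n$ coordinates involved are distinct. Hence $\|\sum d_k\|\ge n^{1/p}/2$, so

$$\kappa_n(G_p)\ge\kappa_n(G^{(n)})\ge\tfrac12n^{1/p-1/2}.$$

For $p=1$, Lemma 2.5 gives the matching upper bound. Let $p>1$. The lattice $G_p$ is $p$-convex and 2-concave with constants one, since $\ell_p$-sums and $\ell_2$-sums preserve these properties. By [23, Theorem 1.f.1], such a lattice is $p$-uniformly smooth and 2-uniformly convex. Now (3.12) gives the upper bound. The assertion about $L_p$ follows from (i), because $L_p$ is UMD.

(iv) The finite-dimensional spaces $G^{(n)}$ with $p=1$ embed almost isometrically in $c_0$. Hence $\kappa_n(c_0)\ge\sqrt n/2$. □

Nonreflexive spaces of type 2 exist by a theorem of James [24], so the last case of (ii) does occur.

### 3.1 Split Minimization Problems

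Let $\phi$ on $H$ and $\psi$ on $E$ be proper, convex and lower semicontinuous. The split minimization problem is:

$$\text{find }x\in\operatorname{argmin}\phi\text{ such that }Tx\in\operatorname{argmin}\psi.$$

This is (1.1) with $A=\partial\phi$ and $B=\partial\psi$, so Theorems 3.2 and 3.4 apply. The lower bound applies as well, because normal cone operators are subdifferentials.

The same constants govern the minimization of $\Theta=\phi+\psi\circ T$. Here no common minimizer is required.

**Corollary 3.6.** *Let $\|T\|\le1$, let $\psi$ be $L$-Lipschitz with $L>0$, and suppose that $\Theta$ has a minimizer of norm at most $R$, where $R>0$. Given $L$ and $R$, a method with $n$ rounds finds a point $\hat x$ such that*

$$\Theta(\hat x)-\min\Theta\le\frac{\kappa_n(E)LR}n.$$

*For the target $L_2(E)$ and $L=R=1$, no deterministic method with $n$ rounds guarantees a bound smaller than $\kappa_n(E)/(4n)$.*

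*Proof.* Apply Proposition 3.1 to $\lambda\phi$ and $\lambda\psi$ with $w_0=0$, and put $\hat x=\frac1n\sum_{t=1}^n w_t$. Convexity, (3.7) and the Fenchel–Young inequality give

$$n\lambda\big(\Theta(\hat x)-\min\Theta\big)\le\tfrac12R^2+\tfrac12\kappa^2\lambda^2L^2 .$$

Choose $\lambda=R/(\kappa L)$.

For the lower bound take $\phi=\iota_C$ and $\psi=d(\cdot,Q)$, with $C$ and $Q$ from Step 3 of the proof of Theorem 3.2. For the operator built in Step 4, the unit vector $x^*$ is a minimizer, $\min\Theta=0$, and $\Theta\ge r$. Step 5 gives the conclusion. □

## 4. Conclusion

For deterministic methods charged only for applications of $T$ and $T^*$, the optimal residual of the split common null point problem from an infinite-dimensional Hilbert space into $L_2(0,1;E)$ is $\kappa_n(E)/n$, up to a factor of four. This holds for every nonzero Banach space $E$, and a viscosity method attains this order while converging strongly. The results leave open the case of randomized methods, the case in which neither space is Hilbert, and the efficient computation of the maps $Y_t$.
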